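# Which partially parallel alternating direction sweeps can be corrected into convergent methods?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable linearly constrained convex programming, both the Gauss–Seidel sweep and the Jacobi sweep of the augmented Lagrangian can be corrected into contraction methods. We study all the sweeps in between, in which a graph records which subproblems use the new values of which others. The constraint blocks are assumed to have full column rank, and a saddle point is assumed to exist. A convergent correction that is Fejér monotone, in a strictly convex norm independent of the objective, exists if and only if the least eigenvalue of the graph exceeds −2. The admissible patterns are therefore classified by the root systems of types A, D and E. Nevertheless, every pattern has a fixed linear correction that converges on all such convex programs, with no proximal terms and with an ergodic rate O(1/N). This fails for monotone operators. With m blocks and ν eigenvalues below −2, a stationary linear method with scalar coefficients that performs one sweep per iteration and converges on all solvable monotone problems must store at least m−1+ν vectors. For sweeps in groups of at least three blocks, this bound is exact to within one vector.

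**Keywords:** Alternating direction method, contraction method, partially parallel splitting, least eigenvalue of a graph, lifting

## 1 Introduction

Consider the separable convex programming problem

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $\theta_i:\Re^{n_i}\to\Re$ is convex, $\mathcal X_i$ is closed and convex, and $A_i\in\Re^{l\times n_i}$. Throughout, each $A_i$ has full column rank and the Lagrangian of (1.1) has a saddle point. We take the penalty matrix $H$ to be the identity, which amounts to replacing $A_i$ and $b$ by $H^{1/2}A_i$ and $H^{1/2}b$.

The direct extension of the alternating direction method (ADM) to (1.1) can diverge when $m\ge3$ [4]. He, Tao, Xu and Yuan [10] showed that its Gauss–Seidel sweep still supplies a descent direction for the distance to every solution. A step along this direction gives their alternating directions based contraction (ADBC) method; see also [11]. In [10, Section 4.1] they compare it with the Jacobi-type method of [8], and point out that their sweep uses all the new information available. Contraction methods for the Jacobi sweep with arbitrary $m$ were obtained later [7, 9].

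These two sweeps are the extreme members of a large family. Let $\Gamma$ be a graph on $\{1,\dots,m\}$, called the *pattern*, and let $N(i)$ be the set of neighbours $j<i$ of $i$. Given a multiplier $\lambda$ and vectors $u_j\in\Re^l$, which stand for the old values of $A_jx_j$, the sweep with pattern $\Gamma$ computes

$$\tilde x_i=\mathop{\rm Argmin}_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-\lambda^TA_ix_i+\frac12\Big\|A_ix_i+\sum_{j\in N(i)}A_j\tilde x_j+\sum_{j\notin N(i)\cup\{i\}}u_j-b\Big\|^2\Big\}.\tag{1.2}$$

Every acyclic system of dependencies has this form after renumbering. The complete graph gives the Gauss–Seidel sweep, and the empty graph gives the Jacobi sweep. With $P$ processors it is natural to treat $P$ blocks at a time, which gives a complete multipartite graph.

Since the sweep can be corrected both with all the new information and with none of it, one expects the same for partial information. We ask for which patterns this is true. Let $\nu$ be the number of adjacency eigenvalues of $\Gamma$ below $-2$. The answer has three parts.

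1. A convergent contraction method, in a strictly convex norm independent of $\theta$, exists if and only if $\lambda_{\min}(\Gamma)>-2$. The impossibility covers nonlinear corrections with unlimited memory. It already applies to four blocks treated two at a time.
2. Every pattern has an explicit linear correction of $(u,\lambda)$, with a sufficiently small fixed parameter, that converges on all problems (1.1).
3. If subdifferentials are replaced by maximal monotone operators, every universally convergent stationary method with scalar coefficients and one sweep per iteration stores at least $m-1+\nu$ vectors. Thus no such correction of $(u,\lambda)$ exists when $\nu\ge3$.

Earlier hybrid methods change the subproblems, by adding proximal terms [12, 17] or by also designing weights that mix old and new values [19]. Graph splitting methods [1, 3] likewise use coefficients tailored to the graph. The work closest to part 1 is that of Eckstein and Svaiter [6], who allow triangular coupling between resolvents under a positive definiteness condition. The sufficiency in part 1 is essentially their argument and that of [10]. To our knowledge, the necessity and the resulting classification are new, as are parts 2 and 3.

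Small multiplier steps, which appear in part 2, were used by Hong and Luo [13] under an error bound condition that we do not need. Nilsson, Åkerman and Giselsson [15] used function values to show that, for two operators, more splittings converge on convex problems than on monotone ones. Parts 2 and 3 show that with many blocks the resulting difference in memory is unbounded. For convergent methods, part 3 adds the term $\nu$ to the lower bound $m-1$ of Ryu [18] (for $m=3$) and Malitsky and Tam [14].

Sections 2, 3 and 4 prove the three parts in turn. Section 5 discusses group-wise sweeps, pipelines and proximal terms, and Section 6 concludes.

## 2 The patterns that admit a contraction method

### 2.1 The variational characterization

Define $f_i(A_ix_i)=\theta_i(x_i)$ for $x_i\in\mathcal X_i$, and $f_i=+\infty$ outside $A_i\mathcal X_i$. Since $A_i$ is injective, $f_i$ is closed, proper and convex. With $F_i=\partial f_i$, the saddle points of (1.1) correspond to the elements of

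$$\mathcal V^*=\Big\{(u^*,\lambda^*)\ \Big|\ \lambda^*\in F_i(u_i^*)\text{ for all }i,\ \ \sum_iu_i^*=b\Big\}.\tag{2.1}$$

When the $F_i$ are arbitrary maximal monotone operators on $\Re^l$ and $\mathcal V^*\neq\emptyset$, we call (2.1) a *monotone problem*.

Scalar matrices act blockwise on tuples of vectors of $\Re^l$. In particular, $\mathbf 1\mu=(\mu,\dots,\mu)$ and $\mathbf 1^Tu=\sum_iu_i$. Let $L$ be the lower triangular matrix determined by

$$L+L^T=2I+\operatorname{Adj}(\Gamma),\tag{2.2}$$

and put

$$\tilde u_i=A_i\tilde x_i,\quad e=u-\tilde u,\quad c=\mathbf 1^Tu-b,\quad r=\mathbf 1^T\tilde u-b,\quad \mu=\lambda-c.$$

The optimality conditions of (1.2) are then

$$g:=\mathbf 1\mu+Le,\qquad g_i\in F_i(\tilde u_i),\quad i=1,\dots,m.\tag{2.3}$$

We use $v=(u,\mu)$ as the iterate. It differs from $(u,\lambda)$ by an invertible affine change of variables that fixes every solution.

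Our proofs apply to any lower triangular $L$ with positive diagonal, which we call a *sweep matrix*. With $s=Lu+\mathbf 1\mu$, system (2.3) has the unique solution

$$\tilde u_i=(L_{ii}I+F_i)^{-1}\Big(s_i-\sum_{j<i}L_{ij}\tilde u_j\Big),\tag{2.4}$$

abbreviated $\tilde u=(L+F)^{-1}s$. Each $(L_{ii}I+F_i)^{-1}$ is $1/L_{ii}$-Lipschitz. Hence $e$ is a Lipschitz function of $v$, with a constant depending only on $L$. Also, $v\in\mathcal V^*$ if and only if $e=0$ and $c=0$.

### 2.2 Algorithm

Suppose that $L+L^T\succ0$. Let $G\succ0$ and $\gamma\in(0,2)$, and define

$$d=(Le+\mathbf 1c,\ r),\qquad \varphi=\langle e,Le\rangle+\|c\|^2.$$

**The $k$-th iteration of the contraction method:**

**Step 1. The sweep.** Compute $\tilde u^k$ from $v^k$ by (2.3). If $\varphi_k=0$, then $v^k\in\mathcal V^*$ and we stop.

**Step 2. The contractive step.**

$$v^{k+1}=v^k-\gamma\alpha_k^*G^{-1}d^k,\qquad \alpha_k^*=\varphi_k/\|G^{-1}d^k\|_G^2.\tag{2.5}$$

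**Remark 2.1** For the complete graph, (1.2) does not use $u_1$, so $u_1$ can be eliminated by imposing $c=0$. Then $\varphi=\frac12(\sum_i\|e_i\|^2+\|r\|^2)$, which is formula (3.9) of [10]. Carried out in the remaining variables $(x_2,\dots,x_m,\lambda)$, the construction gives the ADBC method.

### 2.3 Contractive properties and convergence

**Theorem 2.1** *If $L+L^T\succ0$, then for every monotone problem the iterates (2.5) satisfy*

$$\|v^{k+1}-v^*\|_G^2\le\|v^k-v^*\|_G^2-\gamma(2-\gamma)\alpha_k^*\varphi_k,\qquad\forall\,v^*\in\mathcal V^*,\tag{2.6}$$

*and converge to a point of $\mathcal V^*$.*

**Proof.** By (2.3) and monotonicity,

$$0\le\langle\tilde u-u^*,g-\mathbf 1\lambda^*\rangle=\langle r,\mu-\lambda^*\rangle+\langle u-u^*,Le\rangle-\langle e,Le\rangle.\tag{2.7}$$

Since $\langle u-u^*,\mathbf 1c\rangle=\|c\|^2$, we obtain $\langle v-v^*,d\rangle\ge\varphi$. Thus $d\ne0$ when $\varphi>0$, and expanding the square gives (2.6).

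Now $\varphi$ is a positive definite form in $(e,c)$, and $d$ is linear in $(e,c)$ because $r=c-\mathbf 1^Te$. So $\alpha_k^*$ is bounded away from zero, and (2.6) gives $(e^k,c^k)\to0$. By continuity, every cluster point of the bounded sequence $\{v^k\}$ lies in $\mathcal V^*$. Applying (2.6) to one such point proves convergence. □

### 2.4 Necessity of the condition

A *correction rule* is any deterministic rule that computes $v^{k+1}$ from $L$, the data $(A_i,\mathcal X_i,b)$, and the history

$$\{v^j,\ \tilde x_i^j,\ \theta_i(\tilde x_i^j)\ :\ j\le k,\ 1\le i\le m\},$$

where $\tilde x^j$ is the sweep from $v^j$. No linearity or continuity is required. We call it a *contraction rule* if there is a strictly convex norm, which may depend on $L$ and the data but not on $\theta$, such that every run satisfies

$$\|v^{k+1}-v^*\|\le\|v^k-v^*\|,\qquad\forall\,k,\ \forall\,v^*\in\mathcal V^*.$$

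All $G$-norms are allowed.

**Theorem 2.2** *Suppose that $L+L^T$ is not positive definite. Then there is a problem (1.1), with $l=2$, $A_i=I$ and piecewise linear $\theta_i$, on which every contraction rule started at $v^0=0$ stays at $0$, although $x=0$ is not optimal.*

**Proof.** Choose $w\in\Re^m\setminus\{0\}$ with $w^TLw\le0$, and put

$$a_i=w_i(Lw)_i-\frac1m\,w^TLw.\tag{2.8}$$

Then $\sum_ia_i=0$ and $a_i\ge w_i(Lw)_i$. Let $b=0$ and $\mathcal X_i=\Re^2$, and consider the two problems with

$$\theta_i^\pm(\xi_1,\xi_2)=\max\{(Lw)_i(w_i-\xi_1),\ \pm\xi_2\}.$$

At $\tilde u_i=(w_i,0)$ both pieces vanish, so $g_i=(-(Lw)_i,0)$ is a subgradient there. Thus (2.3) holds with $v=0$. The sweep from $0$ therefore returns the same points and the same function values for both problems.

At $\pm(0,a_i)$ the two pieces of $\theta_i^\pm$ equal $w_i(Lw)_i$ and $a_i$. The second piece is active, so $\pm(0,1)$ is a subgradient. Define $v^+$ by $u_i^+=(0,a_i)$ and $\lambda^+=(0,1)$. Then $v^+$ solves the first problem and $-v^+$ solves the second. Both optimal values equal $\sum_ia_i=0$. On the other hand,

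$$\theta^\pm(0)=\sum_i\max\{w_i(Lw)_i,0\}>0,$$

because $w_i(Lw)_i=L_{ii}w_i^2$ at the first index with $w_i\neq0$. So $x=0$ is not optimal.

Suppose that $v^0=\dots=v^k=0$ on both problems. The histories agree, so the rule returns the same $v^{k+1}$ on both. The contraction property gives $\|v^+\pm v^{k+1}\|\le\|v^+\|$. Since $v^+$ is the midpoint of these two points, strict convexity forces $v^{k+1}=0$. □

### 2.5 The list of patterns

We use the following theorem of Doob and Cvetković [5], which rests on the root system method of [2]. A connected graph has least eigenvalue greater than $-2$ if and only if it is one of the following:

- **(A)** the line graph of a tree;
- **(D)** the line graph of a unicyclic graph whose cycle is odd, or a generalized line graph $L(T;1,0,\dots,0)$, formed from the line graph of a tree $T$ by adding two nonadjacent vertices, each joined to all edges of $T$ at one chosen vertex;
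- **(E)** one of 573 exceptional graphs on 6, 7 or 8 vertices.

In these cases $2I+\operatorname{Adj}(\Gamma)$ is the Gram matrix of linearly independent roots in a root system of the indicated type. Combining this with (2.2) and Theorems 2.1 and 2.2 gives the classification.

**Theorem 2.3** *For a pattern $\Gamma$, the following are equivalent.*

1. *The sweep (1.2) has a contraction rule whose iterates converge to a point of $\mathcal V^*$ for every problem (1.1) and every $v^0$.*
2. *$\lambda_{\min}(\Gamma)>-2$.*
3. *Every connected component of $\Gamma$ is of type (A), (D) or (E).*

**Remark 2.2** The complete graph is the line graph of a star, so the ADBC sweep has type $A_m$. The Jacobi sweep consists of $m$ copies of $A_1$. The answer depends only on which pairs of blocks communicate, and not on the direction of communication.

## 3 The general case

Theorem 2.2 rules out contraction, but it does not rule out convergence. In this section $L$ is an arbitrary sweep matrix, and we use the fact that $F_i=\partial f_i$.

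### 3.1 Algorithm

Let $0<\alpha<2/\max_iL_{ii}$ and $0<\delta\le\frac12$. For the sweeps (1.2), one can take $\alpha=1$.

**The $k$-th iteration for an arbitrary pattern:**

**Step 1. The sweep.** Compute $\tilde u^k$ from $v^k$ by (2.3), and put $h^k=L(u^k-\tilde u^k)$.

**Step 2. The correction step.**

$$u^{k+1}=u^k-\alpha h^k,\qquad \mu^{k+1}=\mu^k+\delta\alpha\,\mathbf 1^Th^k-\delta^2r^k.\tag{3.1}$$

**Remark 3.1** The subproblems are exactly (1.2), with $\lambda^k=\mu^k+c^k$. The correction requires only vector additions and scalar multiplications, and only $v^k$ is carried between iterations.

### 3.2 Rationale of the correction

Fix $v^*\in\mathcal V^*$. Replace $v$ by $v-v^*$, $b$ by $0$, and $f_i(p)$ by $f_i(u_i^*+p)-f_i(u_i^*)-\langle\lambda^*,p\rangle$. This leaves $e,h,c,r$ unchanged. We may therefore assume that

$$v^*=0,\qquad b=0,\qquad f:=\sum_if_i\ge0=f(0).$$

For any sequence, write $\Delta y^k=y^{k+1}-y^k$, and omit the index when it is $k$. With $\eta=\mu+\delta c$, we have

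$$\Delta\eta=-\delta^2r,\qquad \Delta\tilde u=-\alpha h-L^{-1}\Delta h,\qquad g=\mathbf 1\mu+h\in\partial f(\tilde u).\tag{3.2}$$

In this section, $C,C_1,C_2,C_3$ denote positive constants depending only on $L$ and $\alpha$.

We prove three estimates. The first is the usual distance estimate, which now has an error of order $\|h\|^2$. The second cancels this error at the cost of $\|\Delta h\|^2$. The third uses triangularity to control $\|\Delta h\|^2$.

**Lemma 3.1** *The sequence $P_k=\frac1{2\alpha}\|u^k\|^2+\frac1{2\delta^2}\|\eta^k\|^2$ satisfies*

$$\Delta P\le-f(\tilde u)-\frac\delta2\|r\|^2+C_1\|h\|^2.$$

**Proof.** By (3.1) and (3.2),

$$\Delta P=-\langle u,h\rangle-\langle\mu,r\rangle-\delta\langle c,r\rangle+\frac\alpha2\|h\|^2+\frac{\delta^2}2\|r\|^2.$$

Convexity gives

$$f(\tilde u)\le\langle\tilde u,g\rangle=\langle\mu,r\rangle+\langle u,h\rangle-\langle e,h\rangle.\tag{3.3}$$

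Since $c=r+\mathbf 1^Te$, we have $\langle c,r\rangle\ge\frac34\|r\|^2-\|\mathbf 1^Te\|^2$. The assertion follows from $\delta^2/2\le\delta/4$ and $e=L^{-1}h$. □

**Lemma 3.2** *The sequence $Q_k=f(\tilde u^k)-\langle\mu^k,r^k\rangle$ satisfies*

$$\Delta Q\le-\frac\alpha2\|h\|^2+C_2\big(\|\Delta h\|^2+\delta^2\|r\|^2\big).$$

**Proof.** The subgradient inequality at $\tilde u^{k+1}$ gives

$$f(\tilde u^{k+1})-f(\tilde u^k)\le\langle\mu^{k+1},\Delta r\rangle+\langle h^{k+1},\Delta\tilde u\rangle.$$

Subtract the identity $\Delta\langle\mu,r\rangle=\langle\mu^{k+1},\Delta r\rangle+\langle\Delta\mu,r\rangle$. By (3.1) and (3.2), this yields

$$\Delta Q\le-\langle h+\Delta h,\ \alpha h+L^{-1}\Delta h\rangle-\delta\alpha\langle\mathbf 1^Th,r\rangle+\delta^2\|r\|^2.$$

The right side is at most

$$-\alpha\|h\|^2+C\|h\|\big(\|\Delta h\|+\delta\|r\|\big)+C\|\Delta h\|^2+\delta^2\|r\|^2,$$

and Young's inequality completes the proof. □

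**Lemma 3.3** *There is a positive diagonal matrix $D$, depending only on $L$ and $\alpha$, such that $R_k=\frac\alpha2\|h^k\|_D^2$ satisfies*

$$\Delta R\le-\|\Delta h\|^2+C_3\delta\big(\|h\|^2+\|\Delta h\|^2+\delta^2\|r\|^2\big).$$

**Proof.** By the choice of $\alpha$, the matrix $B=L^{-1}-\frac\alpha2I$ is lower triangular with positive diagonal. For $D=\operatorname{diag}(\epsilon^{2i})$, the entries of $D^{1/2}BD^{-1/2}$ are $\epsilon^{i-j}B_{ij}$. This matrix tends to the diagonal of $B$ as $\epsilon\to0$. Fixing a small $\epsilon$ and rescaling $D$, we obtain $\langle y,DBy\rangle\ge\|y\|^2$ for all $y$.

Each $F_i$ is monotone and $D$ is diagonal, so

$$0\le\langle\Delta g,D\Delta\tilde u\rangle=-\langle\Delta h+\mathbf 1\Delta\mu,\ D(\alpha h+L^{-1}\Delta h)\rangle.$$

Since $\Delta R=\alpha\langle\Delta h,Dh\rangle+\frac\alpha2\|\Delta h\|_D^2$, it follows that

$$\Delta R\le-\langle\Delta h,DB\Delta h\rangle+C\|\Delta\mu\|\big(\|h\|+\|\Delta h\|\big).$$

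Finally, (3.1) gives $\|\Delta\mu\|\le C\delta(\|h\|+\delta\|r\|)$. □

### 3.3 Convergence

**Theorem 3.1** *Let $L$ be any sweep matrix and $0<\alpha<2/\max_iL_{ii}$. There is $\delta_0=\delta_0(L,\alpha)>0$ such that, for each $\delta\in(0,\delta_0]$, the following hold with a constant $K=K(L,\alpha,\delta)$ for every problem (1.1), every $v^0$ and every $v^*\in\mathcal V^*$.*

1. *The iterates (3.1) satisfy $\|v^k-v^*\|\le K\|v^j-v^*\|$ for all $k\ge j$.*
2. *The sequence $\{v^k\}$ converges to a point of $\mathcal V^*$, and $\{\tilde x^k\}$ converges to a solution of (1.1).*
3. *With $\theta^*$ the optimal value, $\bar x=\frac1N\sum_{k<N}\tilde x^k$ and $\bar r=\sum_iA_i\bar x_i-b$,*

$$\|\bar r\|\le\frac{K\|v^0-v^*\|}N,\qquad 0\le\theta(\bar x)-\theta^*-\langle\lambda^*,\bar r\rangle\le\frac{K\|v^0-v^*\|^2}N.$$

**Proof.** We keep the normalization $v^*=0$. Put

$$\kappa_1=2(C_1+2)/\alpha,\qquad\kappa_2=\kappa_1C_2+2,\qquad\Phi=P+\kappa_1Q+\kappa_2R.$$

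The three lemmas give

$$\Delta\Phi\le-f(\tilde u)-(2-\kappa_2C_3\delta)\big(\|h\|^2+\|\Delta h\|^2\big)-\Big(\frac\delta2-\kappa_1C_2\delta^2-\kappa_2C_3\delta^3\Big)\|r\|^2.$$

The weights $\kappa_1,\kappa_2$ do not depend on $\delta$. Hence, for all small $\delta$,

$$\Delta\Phi\le-f(\tilde u)-\|h\|^2-\frac\delta4\|r\|^2.\tag{3.4}$$

Next we compare $\Phi$ with $W=P+\kappa_2R$. The norms of $u,h,e,c,r$ are at most $C\sqrt W$, and

$$\|\mu\|\le\|\eta\|+\delta\|c\|\le C\delta\sqrt W.$$

Thus $|\langle\mu,r\rangle|\le C\delta W$, and (3.3) gives $0\le f(\tilde u)\le CW$. After decreasing $\delta_0$ if necessary, we have $\frac12W\le\Phi\le CW$.

The map $(u,\mu)\mapsto(u,\eta)$ is linear and invertible. Moreover, $\|h\|\le C\|v\|$, because $e$ is Lipschitz in $v$ and vanishes at $v^*=0$. So $\Phi_k$ lies between two positive multiples of $\|v^k\|^2$, with factors depending only on $L,\alpha,\delta$. Since $\Phi_k$ is nonincreasing, assertion 1 follows.

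Summing (3.4) shows that $h^k\to0$ and $r^k\to0$, hence $e^k\to0$ and $c^k\to0$. The bounded sequence $\{v^k\}$ therefore has a cluster point $v^\infty\in\mathcal V^*$. Assertion 1, applied to $v^\infty$, gives $v^k\to v^\infty$. Then $A_i\tilde x_i^k\to u_i^\infty$, and injectivity of $A_i$ proves assertion 2.

Finally, (3.2) and (3.4) give

$$\sum_{k<N}r^k=\frac{\eta^0-\eta^N}{\delta^2},\qquad\sum_{k<N}f(\tilde u^k)\le\Phi_0.$$

Assertion 3 follows from assertion 1 and Jensen's inequality, after enlarging $K$. □

**Remark 3.2** The Fejér inequality can thus be achieved up to a constant factor for every pattern. By Theorem 2.3, it can be achieved with factor one only for the patterns listed there.

## 4 The case of monotone operators

Theorem 2.1 holds for all monotone problems, whereas Lemma 3.2 uses function values. We now show that this difference cannot be removed.

### 4.1 Linear methods

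By translating the argument of $F_1$, we may assume that $b=0$. A *linear method with $q$ stored vectors* is given by real matrices $S,T,U$ of sizes $m\times q$, $q\times q$ and $q\times m$, independent of the problem and of $l$. It acts on $z^k\in(\Re^l)^q$ by

$$\tilde u^k=(L+F)^{-1}Sz^k,\qquad g^k=Sz^k-L\tilde u^k,\qquad z^{k+1}=Tz^k+U\tilde u^k.\tag{4.1}$$

This is the model of frugal resolvent splitting [14, 18], with the coupling $L$ prescribed. A fixed linear correction of $v$ with scalar coefficients, such as (3.1), has $q=m+1$.

We call the method *universal* if, for every monotone problem and every $z^0$, the sequence $\{z^k\}$ converges and $(\tilde u^k,g^k)\to(u^*,\mathbf 1\lambda^*)$ for some $(u^*,\lambda^*)\in\mathcal V^*$. Let $\nu(L)$ be the number of negative eigenvalues of $L+L^T$. For a pattern, this is the number $\nu$ of Section 1.

### 4.2 A lower bound on the memory

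For $\ \omega\ge0$, define

$$\mathcal F_\omega=\{(z,p)\in\mathbb C^q\times\mathbb C^m\mid(1+\mathrm i\omega)z=Tz+Up\},\qquad\pi(z,p)=(p,\ Sz-Lp).$$

Let $\mathcal F$ be the space of real points of $\mathcal F_0$, and let

$$\mathcal N=\{(p,\lambda\mathbf 1)\mid p\in\Re^m,\ \mathbf 1^Tp=0,\ \lambda\in\Re\}.$$

**Lemma 4.1** *For a universal method with the least possible $q$, the map $\pi$ is a bijection from $\mathcal F$ onto $\mathcal N$.*

**Proof.** Given $(p,g)\in\Re^{2m}$, consider the problem with $l=1$ and $F_i(y)=g_i+y-p_i$. It has exactly one solution. If $(p,g)=\pi(z,p)$ with $(z,p)\in\mathcal F$, then $z$ is a fixed point of (4.1) for this problem, so $(p,g)\in\mathcal N$. Conversely, if $(p,g)\in\mathcal N$, then it represents the unique solution, and the limit of any run provides a preimage in $\mathcal F$.

The kernel of $\pi$ on $\mathcal F$ is $Z\times\{0\}$, where $Z=\{z\mid Tz=z,\ Sz=0\}$. The method descends to the quotient $\Re^q/Z$, where it produces the same $\tilde u^k$ and $g^k$ and is still universal. Minimality gives $Z=\{0\}$. □

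**Theorem 4.1** *Every universal linear method with sweep matrix $L$ satisfies*

$$q\ge m-1+\nu(L).$$

**Proof.** Take $q$ minimal and suppose that $q\le m-2+\nu(L)$. We construct linear monotone operators on $\mathbb C^2\cong\Re^4$ for which the method diverges. The two complex coordinates play the roles of the two real coordinates in Theorem 2.2.

*The first coordinate.* By Lemma 4.1, the pairs $(z,p)\in\mathcal F$ with $Sz=Lp$ form a space of dimension $m-1$. Since $L$ is invertible, their $z$-components form a subspace $Z_0\subseteq\Re^q$ of the same dimension. Its codimension $q-m+1$ is less than $\nu(L)$.

The form $w^TLw$ is negative definite on a subspace of dimension $\nu(L)$. Counting dimensions, we find $w$ with

$$w^TLw<0,\qquad z':=Uw\in Z_0.$$

Let $p$ satisfy $(z',p)\in\mathcal F$ and $Sz'=Lp$, and set $p'=p+\mathrm i\omega w$. Then $(z',p')\in\mathcal F_\omega$, and $g':=Sz'-Lp'=-\mathrm i\omega Lw$. Therefore

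$$\operatorname{Re}\big(\overline{g_j'}\,p_j'\big)=-\omega^2w_j(Lw)_j,\qquad j=1,\dots,m.\tag{4.2}$$

*The second coordinate.* Define $a$ by (2.8), so that $(a,\mathbf 1)\in\mathcal N$. Since $\dim\mathcal F=m$, the matrix $[\,I-T,\ -U\,]$ has full row rank. The kernel $\mathcal F_\omega$ therefore depends continuously on $\omega$ near zero. Choose $(z'',p'')\in\mathcal F_\omega$ tending, as $\omega\to0$, to the preimage of $(a,\mathbf 1)$ in $\mathcal F$. With $g''=Sz''-Lp''$, we have

$$\operatorname{Re}\big(\overline{g_j''}\,p_j''\big)=a_j+o(1).\tag{4.3}$$

*The operators.* Form the tuples of vectors of $\mathbb C^2$

$$\hat z=(z',\omega z''),\qquad\hat p=(p',\omega p''),\qquad\hat g=(g',\omega g'').$$

By (2.8), (4.2) and (4.3), for a sufficiently small $\omega>0$ and every $j$,

$$\operatorname{Re}(\hat g_j^*\hat p_j)=\omega^2\Big(-\frac1m\,w^TLw+o(1)\Big)>0,$$

where $*$ denotes the conjugate transpose. Define $F_j=\hat g_j\hat g_j^*/(\hat g_j^*\hat p_j)$. Then $F_j\hat p_j=\hat g_j$, and

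$$\operatorname{Re}(y^*F_jy)=|\hat g_j^*y|^2\operatorname{Re}\frac1{\hat g_j^*\hat p_j}\ge0,\qquad\forall\,y\in\mathbb C^2.$$

So each $F_j$ is linear and maximal monotone on $\Re^4$, and $0\in\mathcal V^*$. By complex linearity,

$$z^k=(1+\mathrm i\omega)^k\hat z,\qquad\tilde u^k=(1+\mathrm i\omega)^k\hat p$$

is a run of (4.1). It is unbounded, because $\hat p\ne0$ and $|1+\mathrm i\omega|>1$. This contradicts universality. □

### 4.3 An upper bound on the memory

**Theorem 4.2** *Suppose that $L=L_0+Y$, where $Y$ is strictly lower triangular and $L_0+L_0^T\succ0$. Then there is a universal linear method with $q=m+\operatorname{rank}Y$.*

**Proof.** We store $v=(u,\mu)$ with $\mathbf 1^Tu=0$, which takes $m$ vectors, and $y$ in the range of $Y$, which takes $\operatorname{rank}Y$ vectors. With $\Pi=I-\frac1m\mathbf 1\mathbf 1^T$ and a small $\alpha>0$, set

$$\tilde u^k=(L+F)^{-1}(L_0u^k+\mathbf 1\mu^k+y^k),\qquad v^{k+1}=v^k-\alpha(\Pi g^k,\ r^k),\qquad y^{k+1}=Y\tilde u^k.$$

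In this proof, $C$ and $\sigma$ denote positive constants depending only on $L_0$ and $Y$.

Put $\varepsilon^k=y^k-Y\tilde u^k$. Then $g=\mathbf 1\mu+L_0e+\varepsilon$ and $r=-\mathbf 1^Te$, so

$$\|\Delta v\|\le C\alpha(\|e\|+\|\varepsilon\|).\tag{4.4}$$

The calculation in (2.7) gives $\langle v-v^*,(\Pi g,r)\rangle\ge\langle e,L_0e+\varepsilon\rangle$. Hence, for small $\alpha$,

$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-\sigma\alpha\|e^k\|^2+C\alpha\|\varepsilon^k\|^2.\tag{4.5}$$

For $k\ge1$ we have $y^k=Y\tilde u^{k-1}$. Since $Y$ is strictly lower triangular, (2.4) gives

$$\|\Delta\tilde u_i^k\|\le C\Big(\|\Delta v^k\|+\sum_{j<i}\big(\|\Delta\tilde u_j^k\|+\|\Delta\tilde u_j^{k-1}\|\big)\Big),\qquad k\ge1.$$

Induction on $i$ yields

$$\sum_{k\le N}\|\Delta\tilde u^k\|^2\le C\Big(\|\Delta\tilde u^0\|^2+\sum_{k\le N}\|\Delta v^k\|^2\Big).$$

Now $\varepsilon^k=-Y\Delta\tilde u^{k-1}$ for $k\ge1$. Using (4.4), and absorbing the resulting $\varepsilon$-terms for small $\alpha$, we obtain

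$$\sum_{k\le N}\|\varepsilon^k\|^2\le C_0+C\alpha^2\sum_{k\le N}\|e^k\|^2,\tag{4.6}$$

where $C_0$ depends on the run but not on $N$.

Sum (4.5) and insert (4.6). If $\alpha$ is small enough in terms of $L_0$ and $Y$, it follows that $\{e^k\}$, and then $\{\varepsilon^k\}$, is square summable. By (4.5), $\|v^k-v^*\|$ converges for every $v^*\in\mathcal V^*$. The graphs of the $F_i$ are closed, so every cluster point of $\{v^k\}$ lies in $\mathcal V^*$. As in Opial's argument [16], $\{v^k\}$ converges to such a point. The required limits of $\tilde u^k$, $g^k$ and $y^k$ follow. □

## 5 Discussions

### 5.1 Group-wise sweeps

Divide the blocks into $t$ consecutive groups of sizes $m_1,\dots,m_t$. The groups are treated one after another, and the blocks within a group are treated in parallel.

**Theorem 5.1** *For the group-wise sweep (1.2), the following hold.*

1. *A contraction rule convergent on all problems (1.1) exists in exactly three cases: there is one group; all groups are singletons, except for at most one pair; or there are two groups, of sizes 1 and 3.*
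2. *If every $m_s\ge3$, then the least number of vectors stored by a universal linear method is $m+t-2$ or $m+t-1$.*

**Proof.** For $w\in\Re^m$, let $y_s$ be its sum over group $s$, and let $\bar w$ be obtained by averaging $w$ within each group. Then

$$w^T(L+L^T)w=2\|w-\bar w\|^2+\psi(y),\qquad\psi(y)=\Big(\sum_sy_s\Big)^2+\sum_s\Big(\frac2{m_s}-1\Big)y_s^2.$$

If two groups have size at least 2, giving them the values $y_s=\pm1$ and the others zero yields $\psi\le0$. Otherwise there are $t-1$ singletons and one further group, of size $n\ge1$ and with sum $y_0$. Minimizing $\psi$ over the singleton variables, in which it is positive definite, gives

$$\Big(\frac1t+\frac2n-1\Big)y_0^2.$$

The coefficient is positive if and only if $(t-1)(n-2)<2$. Theorem 2.3 now gives assertion 1.

If every $m_s\ge3$, then $\psi$ is negative definite on $\{\sum_sy_s=0\}$ and positive at a coordinate vector. Thus $\nu(L)=t-1$. The rows of $L-I$ are equal within each group and vanish in the first group, so $\operatorname{rank}(L-I)\le t-1$. Assertion 2 follows from Theorem 4.1 and from Theorem 4.2 with $L_0=I$. □

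For convex programs, $m+1$ vectors suffice for every $t$ by Theorem 3.1. With groups of three, monotone problems need at least $4m/3-2$ vectors. Already for twelve blocks on three processors, no fixed linear correction of $(u,\lambda)$ with scalar coefficients is universal.

### 5.2 Pipelined sweeps

Suppose that each block sees all earlier blocks except its immediate predecessor. Then

$$L+L^T=I+\mathbf 1\mathbf 1^T-\operatorname{Adj}(P_m),$$

where $P_m$ is the path. Exactly $\lfloor m/3\rfloor$ of the path eigenvalues $2\cos\frac{j\pi}{m+1}$ exceed one, so $\nu(L)\ge\lfloor m/3\rfloor-1$. A delay of a single block in the ADBC sweep thus excludes every convergent contraction rule for $m\ge6$. For $m\ge12$, it also excludes every universal linear method with $m+1$ stored vectors.

### 5.3 Proximal terms

Adding $\frac\tau2\|A_ix_i-u_i\|^2$, with $\tau>-1$, to each subproblem replaces $L$ by $L+\tau I$. By Theorems 2.1 and 2.2, the regularized sweep has a convergent contraction rule if and only if

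$$\tau>-1-\tfrac12\lambda_{\min}(\Gamma).$$

This is the exact amount of regularization that contraction requires. By Theorem 3.1, convergence on (1.1) requires none.

## 6 Conclusions

The contraction principle behind the ADBC method extends exactly to the patterns of types A, D and E, and giving the subproblems more information can destroy it. Outside these patterns, convexity still permits a convergent linear correction of the unmodified sweep. For monotone problems, each eigenvalue below $-2$ raises the lower bound on the memory of a linear method by one vector.

Two quantitative questions remain open. The proof of Theorem 3.1 may give a value of $\delta_0$ that is exponentially small in $m$ or smaller, and we make no claim about the practical speed of (3.1). The bounds of Section 4 differ by one for groups of at least three blocks, and may differ by more for other patterns.
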